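\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{protocol}{Protocol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\bu}{\mathsf{b}}
\newcommand{\eps}{\epsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}

\begin{document}
\title{Certifying almost all low-rank quantum states\\ with few single-qubit measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang, Preskill and Soleimanifar showed that almost every $n$-qubit pure state can be certified to infidelity $\eps$ from single-qubit measurements on $O(n^2/\eps)$ copies. Later work removed the dependence on $n$ for Haar random pure states. We prove that neither purity nor Haar randomness is needed. For any spectrum of approximate rank $r\le 2^{n/1000}$, all but a doubly exponentially small fraction of the states with that spectrum can be certified from nonadaptive single-qubit Pauli measurements on $O(r^2/\eps^2)$ copies. A matching lower bound holds against adaptive single-qubit projective measurements once $r$ exceeds a polylogarithm of $1/\eps$. The upper bound also holds for almost all states drawn from an approximate $10$-design, including the outputs of random circuits of depth $O(n)$. For pure states from such ensembles, $O(1/\eps)$ copies suffice. The upper bounds follow from an operator-norm approximation of the observables that can be built from the amplitudes of the target.
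\end{abstract}

\section{Introduction}

An experiment that is meant to produce an $n$-qubit state $\sigma$ produces some unknown state $\rho$ instead. \emph{Certification} is the task of deciding, from independent copies of $\rho$, whether the fidelity $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$ is close to one. The target $\sigma$ is known classically, through its eigenvalues and a model that returns amplitudes of its eigenvectors. The test should be much easier to run than the preparation it checks, so we allow only single-qubit measurements.

Huang, Preskill and Soleimanifar \cite{HPS} proved that $O(n^2/\eps)$ copies certify all but a $2^{-\Omega(n)}$ fraction of pure targets to infidelity $\eps$. Coladangelo, Li and Slote \cite{CLS} and Du et al.\ \cite{Du} have since made the number of copies independent of $n$. Cao and Bai \cite{CB} determined its growth with $n$ under product measurements for every fixed pair of fidelity thresholds.

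These theorems concern Haar random pure states. Such states take exponentially many gates to prepare, and an ideal target stops being pure when one of its qubits is discarded. One would like a guarantee that (a) covers mixed targets and (b) holds for the outputs of small circuits. Both extensions were asked for in \cite{HPS}, and random low-rank targets are listed as open in \cite{CLSW}. The question we study is therefore: \emph{how many copies are needed to certify a typical state of rank $r$ with single-qubit measurements, and how random must that state be?}

\section{Our main results}

Let $d=2^n$. We fix an arbitrary spectrum $\lambda_1\ge\dots\ge\lambda_d$ and consider targets $\sigma=U\diag(\lambda)U^\dagger$. Fractions of targets refer to the Haar measure on $U$.

We call a distribution of $U$ a \emph{$10$-design} if, for each $j\le10$, every entry of $\E[U^{\otimes j}\otimes\bar U^{\otimes j}]$ is within $2^{-C_0n}$ of its Haar value. Here $C_0$ is an absolute constant fixed in Appendix~\ref{app:haar}. For one-dimensional brickwork circuits of Haar random two-qubit gates, these moment operators converge exponentially in the depth, in operator norm and at a rate independent of $n$ \cite{BHH,Haf}. So depth $O(n)$ gives a $10$-design.

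Throughout, $n$ is sufficiently large, $0<\delta\le1/3$, and nothing is assumed about $\rho$. Constants are not optimized.

\begin{theorem}[Certification of almost all low-rank states]\label{thm:main}
Let $1\le r\le2^{n/1000}$ and $2^{-n/1000}\le\eps<1$, and suppose that $\sum_{i>r}\lambda_i\le\eps/1000$. For all but an $\exp(-2^{\Omega(n)})$ fraction of targets $\sigma$ with spectrum $\lambda$, there is a procedure that measures every qubit of
\[
T=O\big(r^2\eps^{-2}\log(1/\delta)\big)
\]
copies of $\rho$ in a random Pauli basis and, with probability at least $1-\delta$, outputs \textsc{Failed} if $F(\rho,\sigma)<1-\eps$ and \textsc{Certified} if $\|\rho-\sigma\|_1\le\eps/(100\sqrt r)$.

With $T=O(r^3\eps^{-2}\log(1/\delta))$, the condition for \textsc{Certified} can be relaxed to $F(\rho,\sigma)\ge1-\eps/1000$. If $U$ is drawn from a $10$-design, both statements hold for all but a $2^{-\Omega(n)}$ fraction of targets.
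\end{theorem}

The proof is in Appendices~\ref{app:perf} and~\ref{app:haar}. At $r=1$ we recover the copy complexity and constant tolerance of \cite{CLS}, with a doubly exponentially small exceptional set.

The rate $r^2/\eps^2$ cannot be improved by adaptivity. Call a procedure \emph{adaptive} if it handles the copies one after another with single-qubit projective measurements, choosing each qubit and its basis in light of all earlier outcomes, including those on the current copy.

\begin{theorem}[Optimality]\label{thm:lower}
There are constants $C,c>0$ such that the following holds. Let $2^{-n/1000}\le\eps\le1/8$, and let $r$ be a multiple of $4$ with $C\log^4(1/\eps)\le r\le2^{n/1000}$. Let $\lambda$ have $r/2$ entries equal to $2(1-4\eps)/r$ and $r/2$ entries equal to $8\eps/r$. For all but an $\exp(-2^{\Omega(n)})$ fraction of targets with this spectrum, every adaptive procedure that distinguishes $\rho=\sigma$ from $F(\rho,\sigma)<1-\eps$ with probability $2/3$ uses at least $cr^2/\eps^2$ copies.
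\end{theorem}

This is proved in Appendix~\ref{app:lower}. Some lower limit on $r$ is necessary, because pure targets admit the rate $1/\eps$. For them we use the shadow overlap test of \cite{HPS} in random bases, a variant proposed in \cite{Du}. Choose a qubit $j$ uniformly and measure the others in random Pauli bases. Then measure qubit $j$ in a basis containing the state that the target would have left there, and accept on that outcome. (Reject if the earlier outcomes are impossible for the target.) Write the acceptance probability as $\Tr(L\rho)$.

\begin{theorem}[Pure targets]\label{thm:pure}
Let $\ket\psi=U\ket{0^n}$ and $\psi=\proj\psi$.
\begin{enumerate}
\item[(a)] If $U$ is drawn from a $10$-design, then with probability $1-2^{-\Omega(n)}$,
\[
\tfrac15(I-\psi)\preceq I-L\preceq I-\psi .
\]
Hence, for every $0<\eps<1$, $O(\eps^{-1}\log(1/\delta))$ copies distinguish $F\ge1-\eps/10$ from $F<1-\eps$.
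\item[(b)] For every fixed $\gamma>0$ and all but an $\exp(-2^{\Omega_\gamma(n)})$ fraction of pure states,
\[
(\tfrac13-\gamma)(I-\psi)\preceq I-L\preceq(\tfrac12+\gamma)(I-\psi).
\]
Hence $\eps/10$ can be replaced by $\kappa\eps$ for any fixed $\kappa<2/3$.
\end{enumerate}
\end{theorem}

Part (a) replaces the relaxation time $O(n^2)$ of \cite{HPS} by $5$, for states that can be prepared in linear depth. Part (b) is a refinement of known results. A constant gap for Haar random pure states is due to \cite{Du}, and the ratio $2/3$ is the threshold found in \cite{CB} for product measurements at fixed $\eps$.

\section{Certification procedure}

Let $V=(v_1,\dots,v_r)$ consist of the first $r$ columns of $U$, and put $\Lambda=\diag(\lambda_1,\dots,\lambda_r)$. Measuring all qubits in random Pauli bases yields a product state $\ket x$. From $r$ amplitudes of the target we form
\begin{equation}\label{eq:Y}
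z_x=\sqrt d\,V^\dagger\ket x\in\C^r,\qquad Y_x=z_xz_x^\dagger-I_r .
\end{equation}
The procedure tests whether the mean of $Y_x$ is close to $\Lambda$.

\begin{protocol}[Certifying a low-rank target]\label{prot}\leavevmode

\noindent\textbf{Input:} Copies of $\rho$, the matrix $\Lambda$, query access to the amplitudes $\langle v_i|x\rangle$, and $\eps,\delta$.

\noindent\textbf{Goal:} Certify that $F(\rho,\sigma)\ge1-\eps$.

\noindent\textbf{Procedure:}
\begin{enumerate}
\item Take $2m$ copies, where $m=\Theta(r^2/\eps^2)$. Measure each qubit in an independent, uniformly random Pauli basis.
\item Compute $Y_x$ for each outcome. Let $\bar Y$ and $\bar Y'$ be the averages over the two halves of the data.
\item Compute $S=\Tr[(\bar Y-\Lambda)(\bar Y'-\Lambda)]$. The run passes if $S\le\eps^2/(800r)$.
\item Perform $\Theta(\log(1/\delta))$ runs. Output \textsc{Certified} if most of them pass, and \textsc{Failed} otherwise.
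\end{enumerate}
\end{protocol}

Each copy costs $r$ queries and $O(r^2)$ arithmetic operations. All our tests query amplitudes in Pauli product bases, as in \cite{Du}. This asks more of the model than \cite{HPS} and \cite{CLS}, which use one and two bases. For a circuit or a tensor network, the change of basis adds one layer of single-qubit gates.

\subsection{Overview of the analysis}

Think of the range of $V$ as a random quantum code. The Pauli errors $Q$ of weight $|Q|\le0.07n$ move it to nearly orthogonal subspaces. We show that, simultaneously for all $\rho$,
\begin{equation}\label{eq:overview}
\E[Y_x]\approx V^\dagger\rho V+\sum_{1\le|Q|\le0.07n}3^{-|Q|}\,V^\dagger Q\rho QV .
\end{equation}
The part of $\rho$ inside the code is seen in full, while any part outside is damped by a factor of at least $3$. So if $\E[Y_x]$ is close to $\Lambda$, its trace forces $\rho$ to lie almost inside the code, and then $V^\dagger\rho V$ is close to $\Lambda$. The covariance of $Y_x$ is bounded by a constant. What remains is to test a mean in dimension $r^2$ to Euclidean accuracy about $\eps/\sqrt r$.

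To justify \eqref{eq:overview} and the covariance bound, we expand functions of $z_x$ in orthogonal polynomials. We prove that everything beyond the constant term and the low-weight part of the first term is exponentially small in operator norm. The decay is fast enough to overcome the dimension $2^n$ already at the tenth trace moment. This is why designs of constant order suffice.

For the lower bound, note that most nodes of an adaptive measurement tree lie near its leaves. The tree therefore has only a constant amount of freedom per outcome. This is too little to steer the vectors $z_x$ in informative directions.

\section{Applications}

\noindent\textbf{Benchmarking random circuits:} For $r=1$, the score $Y_x=d|\langle x|\psi\rangle|^2-1$ is the linear cross-entropy score \cite{Arute}, taken in a random Pauli basis. Lemma~\ref{lem:mean} and Theorem~\ref{thm:regular} show that for almost all random circuits of sufficiently large linear depth,
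\[
F-2^{-\Omega(n)}\le\E[Y_x]\le F+\tfrac13(1-F)+2^{-\Omega(n)},\qquad \operatorname{Var}(Y_x)\le4 .
\]
This holds for every lab state, without a noise model.

\medskip\noindent\textbf{Encoded and reduced states:} Theorem~\ref{thm:main} certifies any fixed state of $k\le n/1000$ logical qubits, encoded by a random circuit of linear depth, with $O(4^k/\eps^2)$ copies. The same bound applies to the $n$-qubit marginal of a Haar random state on $n+k$ qubits, since that marginal has a unitarily invariant law and rank $2^k$.

\medskip\noindent\textbf{Testing many hypotheses:} The measurements in Protocol~\ref{prot} do not depend on the target. One data set of size $O(r^2\eps^{-2}\log(M/\delta))$ therefore tests any fixed list of $M$ non-exceptional targets.

\section{Outlook}

\noindent\textbf{Shallower circuits:} Our proof needs moments that are accurate to $2^{-O(n)}$. Does a constant number of copies suffice at polylogarithmic depth?

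\medskip\noindent\textbf{Tolerance:} Accepting all states of fidelity $1-\Omega(\eps)$ costs us an extra factor of $r$. Is that factor necessary?

\medskip\noindent\textbf{Small rank:} The adaptive complexity is of order $1/\eps$ at $r=1$, and of order $r^2/\eps^2$ for the hardest spectra when $r\ge C\log^4(1/\eps)$. What happens in between?

\appendix
\section*{Appendices}

\section{Related work}

Gupta, He and O'Donnell \cite{GHO} certify every pure state adaptively with $O(n/\eps)$ copies. They also show that nonadaptive procedures must exclude some targets. For typical pure states, \cite{CLSW} reached a polylogarithmic number of copies, and \cite{CLS,Du} reached a constant. Du et al.\ also prove a constant bound for random graph states and give numerical evidence for brickwork circuits. The thresholds of Cao and Bai \cite{CB} are governed by the same damping factor $3^{-|Q|}$ that appears in \eqref{eq:overview}.

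Sun et al.\ \cite{Sun} extend the mixing-time analysis of \cite{HPS} to designs, random circuits and some families of mixed states. That approach depends on the relaxation time in a fixed basis, which grows with $n$ even for Haar random targets \cite[Appendix A]{CLSW}.

With entangled measurements, a target of rank $r$ can be certified from $O(r/\eps)$ copies by applying \cite{BOW} on its support. With arbitrary measurements on one copy at a time, the complexity is $\widetilde\Theta(r^{3/2}/\eps)$ \cite{SST}. Theorem~\ref{thm:lower} separates single-qubit measurements from both. A quadratic dependence on the dimension also arises for fixed single-copy measurements \cite{LA}. At full rank, single-qubit mixedness testing takes $\widetilde\Theta(10^{n/2})$ copies at constant accuracy \cite{ADLY}.

Several of our tools are borrowed. Bounding a Gaussian matrix polynomial through flattenings of its coefficients goes back to Haagerup and Pisier \cite{HP}; see also \cite{BLNV}. We prove the simple version that we need. The lower bound uses the standard random perturbation from mixedness testing, as in \cite{BCL}, and an information-theoretic argument modeled on \cite{ACLST}.

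\section{Review of randomized Pauli measurements}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. The constants $C,c>0$ may change from line to line, and they are absolute unless they carry a subscript.

Let $\E_x$ be the uniform average over the $6^n$ products of single-qubit Pauli eigenstates. A randomized Pauli measurement returns $x$ with probability $3^{-n}\bra x\rho\ket x$. A score $\varphi(x)$ therefore has mean $\Tr(\rho\,\A[\varphi])$, where
\[
\A[\varphi]=d\,\E_x\,\varphi(x)\proj x .
\]
The map $\A$ is linear and positive, and $\A[1]=I$. On one qubit,
\[
4\,\E_x\bra xM\ket x\proj x=\tfrac23\big(M+\Tr(M)I\big)=M+\tfrac13(XMX+YMY+ZMZ).
\]
This is the identity behind classical shadows \cite{HKP}. Taking tensor products gives
\begin{equation}\label{eq:pauli}
\A\big[d\bra xM\ket x\big]=\sum_Q3^{-|Q|}QMQ,\qquad\sum_Q3^{-|Q|}=d,
\end{equation}
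where $Q$ ranges over $\{I,X,Y,Z\}^{\otimes n}$. Define
\[
\Q=\{Q:|Q|\le0.07n\},\qquad K(M)=\sum_{Q\in\Q}3^{-|Q|}QMQ .
\]
With $h_2$ the binary entropy, $|\Q|\le2^{h_2(0.07)n}3^{0.07n}\le2^{0.48n}$.

\section{Performance guarantees of the certification protocol}\label{app:perf}

This appendix proves the upper bounds under a deterministic condition on the target. Appendix~\ref{app:haar} shows that the condition is typical.

A monomial on $\C^r$ is \emph{balanced of degree $j$} if it has degree $j$ in $z$ and degree $j$ in $\bar z$. Let $\zeta\in\C^r$ be a standard complex Gaussian vector. For a polynomial $f$, put $M_f=\E[f(\zeta)(\zeta\zeta^\dagger-I)]$.

\begin{definition}[Regularity]\label{def:reg}
Let $V$ be a $d\times r$ matrix, let $z_x=\sqrt d\,V^\dagger\ket x$, and let $W$ be the block row matrix $(QV)_{Q\in\Q}$. We call $V$ \emph{$(k,\eta)$-regular} if
\begin{enumerate}
\item[(R1)] $\|W^\dagger W-I\|\le r\eta$, and
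\item[(R2)] every balanced monomial $f$ of degree at most $k$ satisfies
\[
\big\|\A[f(z_x)]-\E[f(\zeta)]\,I-K(VM_fV^\dagger)\big\|\le\eta .
\]
\end{enumerate}
A target $\sigma$ is \emph{$\eta$-regular} if the matrix $V$ of its first $r$ eigenvectors is $(2,\eta)$-regular and
\begin{enumerate}
\item[(R3)] $\sum_{Q\in\Q\setminus\{I\}}\Tr(V^\dagger Q\sigma QV)\le\eta$.
\end{enumerate}
\end{definition}

\subsection{Mixed targets}

In this subsection, $r,\eps,\lambda$ are as in Theorem~\ref{thm:main}, and $\sigma$ is $\eta$-regular with $\eta=O(2^{-n/200})$. In particular $r^2\eta=o(\eps)$. Put
\[
\theta=1-\Tr\Lambda\le\eps/1000,\qquad\rho_0=V^\dagger\rho V,\qquad\ell=1-\Tr\rho_0,\qquad\Phi(\rho)=V^\dagger K(\rho)V .
\]
We write $\E_\rho$ for the mean over the measurement outcome on $\rho$.

\begin{lemma}[Mean and covariance]\label{lem:mean}
For every state $\rho$:
\begin{enumerate}
\item[(i)] $\Phi(\rho)=\rho_0+N$, where $N\succeq0$ and $\Tr N\le(\ell+r\eta)/3$.
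\item[(ii)] $\|\E_\rho Y_x-\Phi(\rho)\|_F\le r\eta$.
\item[(iii)] $\E_\rho[(\Tr HY_x)^2]\le4\|H\|_F^2$ for every Hermitian $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The matrix $N$ is the sum of the terms with $Q\ne I$, whose coefficients are at most $1/3$. By (R1), $\sum_{Q\in\Q}QVV^\dagger Q=WW^\dagger\preceq(1+r\eta)I$. Hence $\Tr N\le(1+r\eta-\Tr\rho_0)/3$.

(ii) For $f=z_a\bar z_b$ we have $\E f(\zeta)=\delta_{ab}$ and $M_f=\ket b\bra a$. By (R2), each entry of $\E_\rho Y_x-\Phi(\rho)$ has modulus at most $\eta$.

(iii) Let $\|H\|_F=1$ and $f=(z^\dagger Hz-\Tr H)^2$. The variables $|\zeta_a|^2-1$ are independent and centered, with second moment $1$ and third moment $2$. Computing in an eigenbasis of $H$ gives $\E f(\zeta)=1$ and $M_f=2H^2$. The coefficients of $f$ have total modulus at most $4r^2$. So (R2) and (i) give
\[
\E_\rho f(z_x)\le1+2\Tr(H^2\Phi(\rho))+4r^2\eta\le3+o(1).\qedhere
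\]
\end{proof}

Next we relate $\Phi(\rho)$ to the fidelity. The Bures distance, defined by
\[
\bu(M,M')^2=\Tr M+\Tr M'-2\|\sqrt M\sqrt{M'}\|_1 ,
\]
is a metric on positive semidefinite matrices \cite{BJL}. It satisfies $\bu(M,M')^2\le\|\sqrt M-\sqrt{M'}\|_F^2\le\|M-M'\|_1$ by the Powers--St{\o}rmer inequality \cite{PS}. For $M\succeq0$ on $\C^r$, let
\[
\Delta(M)=\bu(M,\Lambda)^2+|1-\Tr M| .
\]
The two facts above imply
\begin{equation}\label{eq:cont}
\Delta(M)\le2\Delta(M')+3\|M-M'\|_1 .
\end{equation}

\begin{lemma}[Comparison with the fidelity]\label{lem:fid}
For every state $\rho$, with $F=F(\rho,\sigma)$,
\[
1-F\le6\Delta(\Phi(\rho))+2\theta+4r\eta,\qquad\Delta(\Phi(\rho))\le8(1-F)+4\theta+r\eta .
\]
\end{lemma}

\begin{proof}
Let $\sigma_0=V\Lambda V^\dagger$ and $u=\bu(\rho,\sigma_0)^2$. We have $\bu(\sigma,\sigma_0)^2=\theta$ and $1-F\le\bu(\rho,\sigma)^2\le2(1-F)$. The triangle inequality gives
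\[
1-F\le2u+2\theta,\qquad u\le4(1-F)+2\theta .
\]
Since $\sqrt{\sigma_0}\rho\sqrt{\sigma_0}=V\sqrt\Lambda\rho_0\sqrt\Lambda V^\dagger$, we also have $u=\bu(\rho_0,\Lambda)^2+\ell$. By Lemma~\ref{lem:mean}(i),
\[
\bu(\rho_0,\Phi(\rho))^2\le\tfrac13(\ell+r\eta),\qquad\tfrac13(2\ell-r\eta)\le1-\Tr\Phi(\rho)\le\ell .
\]
It follows that
\begin{align*}
\Delta(\Phi(\rho))&\le2\bu(\rho_0,\Lambda)^2+\tfrac53\ell+r\eta\le2u+r\eta,\\
u&\le2\bu(\Phi(\rho),\Lambda)^2+\tfrac53\ell+\tfrac23r\eta\le3\Delta(\Phi(\rho))+2r\eta .
\end{align*}
Combining these with the first display proves both claims.
\end{proof}

\begin{proposition}\label{prop:mixed}
Both certification guarantees of Theorem~\ref{thm:main} hold for $\sigma$.
\end{proposition}

\begin{proof}
By majority vote, it suffices to achieve error probability $1/10$. Lemma~\ref{lem:fid} shows that
\begin{equation}\label{eq:far}
F<1-\eps\quad\Longrightarrow\quad\Delta(\Phi(\rho))\ge0.165\,\eps .
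\end{equation}

\emph{First guarantee.} Let $\mu=\E_\rho Y_x-\Lambda$ and $a=\eps/(20\sqrt r)$. The threshold in Protocol~\ref{prot} is $a^2/2$.

Suppose that $F<1-\eps$. Since $\Delta(\Lambda)=\theta$, \eqref{eq:cont} and \eqref{eq:far} give $\|\Phi(\rho)-\Lambda\|_1\ge0.054\,\eps$. Lemma~\ref{lem:mean}(ii) then gives $\|\mu\|_F\ge a$.

Suppose instead that $\|\rho-\sigma\|_1\le\eps/(100\sqrt r)$. The map $\Phi$ is positive and multiplies the trace of a state by at most $1+r\eta$. So $\|\Phi(\rho)-\Phi(\sigma)\|_1\le(1+r\eta)\|\rho-\sigma\|_1$. By (R3), $\|\Phi(\sigma)-\Lambda\|_1\le\eta$. Hence $\|\mu\|_F\le a/2$.

By Lemma~\ref{lem:mean}(iii), the covariance $\Sigma$ of $Y_x$ has norm at most $4$ as an operator on the $r^2$-dimensional real space of Hermitian matrices. Independence of the two halves gives
\[
\E S=\|\mu\|_F^2,\qquad\operatorname{Var}S=\frac{2\langle\mu,\Sigma\mu\rangle}m+\frac{\Tr\Sigma^2}{m^2}\le\frac{8\|\mu\|_F^2}m+\frac{16r^2}{m^2}.
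\]
In both cases $\E S$ lies on the correct side of the threshold, at distance at least $\frac14\max(a^2,\|\mu\|_F^2)$. By Chebyshev's inequality, $m=\lceil Cr/a^2\rceil=O(r^2/\eps^2)$ suffices.

\emph{Second guarantee.} Average $Y_x$ over $m=\lceil Cr^3/\eps^2\rceil$ copies to get $\bar Y$, and let $\hat M$ be the positive part of $\bar Y$. The run passes if $\Delta(\hat M)\le\eps/20$.

Taking the positive part is the Frobenius projection onto the positive semidefinite cone. So $\|\hat M-\Phi(\rho)\|_1\le\sqrt r\,\|\bar Y-\Phi(\rho)\|_F$. Also $\E\|\bar Y-\E\bar Y\|_F^2\le4r^2/m$. By Markov's inequality and Lemma~\ref{lem:mean}(ii), $\|\hat M-\Phi(\rho)\|_1\le\eps/1000$ with probability at least $9/10$.

Assume this event. If $F<1-\eps$, then \eqref{eq:cont} and \eqref{eq:far} give $\Delta(\hat M)\ge0.081\,\eps$. If $F\ge1-\eps/1000$, then Lemma~\ref{lem:fid} gives $\Delta(\Phi(\rho))\le0.013\,\eps$, and so $\Delta(\hat M)\le0.029\,\eps$.
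\end{proof}

\subsection{Pure targets}

Single out qubit $j$ and write $\ket\psi=(\ket{v_0}\ket0+\ket{v_1}\ket1)/\sqrt2$. Let $V_j=(v_0,v_1)$. In this subsection, $\A$, $K$, $\Q$ and $W$ refer to the other $n-1$ qubits.

\begin{proposition}\label{prop:pure}
If every $V_j$ is $(2,o(1))$-regular, the operator inequalities of Theorem~\ref{thm:pure}(a) hold. For each $\gamma>0$ there is a $k$ such that those of Theorem~\ref{thm:pure}(b) hold if every $V_j$ is $(k,o(1))$-regular.
\end{proposition}

\begin{proof}
Write $L=\frac1n\sum_jL_j$, where $L_j$ describes the test on qubit $j$. We have $0\preceq L_j\preceq I$, and $L_j\ket\psi=\ket\psi$ because the target is always accepted. So it suffices to bound $I-L$ on $\psi^\perp$.

Fix $j$. After the outcome $x$, the target leaves qubit $j$ in a state proportional to $\bar z$, where $z=z_x\in\C^2$. Let $t=\|z\|^2$, and let $q$ be a real polynomial such that $h(t)=1-tq(t)\ge0$ for all $t\ge0$. Define
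\[
f_{ab}(z)=q(t)(t\delta_{ab}-\bar z_az_b),\qquad R_q=\sum_{a,b}\A[f_{ab}(z_x)]\otimes\ket a\bra b .
\]
The matrix $(f_{ab})$ is $1-h(t)$ times the rejecting projector on qubit $j$. Therefore
\begin{equation}\label{eq:sandwich}
0\preceq I-L_j-R_q\preceq\A[h(t)]\otimes I .
\end{equation}

For $\zeta\in\C^2$, the variable $t=\|\zeta\|^2$ has density $te^{-t}$. It is independent of $\omega=\zeta/\|\zeta\|$, which satisfies $\E[\bar\omega_a\omega_b\omega_c\bar\omega_e]=(\delta_{ab}\delta_{ce}+\delta_{ac}\delta_{be})/6$. With $\alpha=\E[tq(t)]$ and $\beta=\E[t^2q(t)]$, we get
\[
\E f_{ab}(\zeta)=\tfrac\alpha2\delta_{ab},\qquad M_{f_{ab}}=\big(\tfrac\beta3-\tfrac\alpha2\big)\delta_{ab}I-\tfrac\beta6\ket a\bra b .
\]
Let $P_j$ denote a Pauli matrix $P$ acting on qubit $j$. Then $\sum_{a,b}\ket{v_a}\bra{v_b}\otimes\ket a\bra b=2\psi$ and $V_jV_j^\dagger\otimes I=\sum_PP_j\psi P_j$. By (R2), up to $o(1)$ in operator norm,
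\begin{equation}\label{eq:Rq}
R_q=\tfrac\alpha2I+\sum_{Q\in\Q}3^{-|Q|}Q\Big(-\tfrac\alpha2\psi+\big(\tfrac\beta3-\tfrac\alpha2\big)\sum_{P\ne I}P_j\psi P_j\Big)Q .
\end{equation}
By (R1),
\begin{equation}\label{eq:bessel}
\sum_{Q\in\Q}\sum_PQP_j\psi P_jQ=WW^\dagger\otimes I\preceq(1+o(1))I .
\end{equation}
If $\beta/3\ge\alpha/2$, we may drop the terms with $P\ne I$ from \eqref{eq:Rq}. The remaining term with $Q=I$ vanishes on $\psi^\perp$, and the others have $3^{-|Q|}\le1/3$. Thus
\begin{equation}\label{eq:gap}
I-L_j\succeq\tfrac\alpha2-\tfrac\alpha6-o(1)=\tfrac\alpha3-o(1)\quad\text{on }\psi^\perp .
\end{equation}

For (a), take $q(t)=2/3-t/9$, so that $h(t)=(1-t/3)^2$. Then $\alpha=2/3$ and $\beta=4/3$, and \eqref{eq:gap} gives $2/9-o(1)>1/5$.

For (b), let $\gamma'>0$ be small. Polynomials are dense in $L^2(t^3(1+t)e^{-t}dt)$, because this measure has an exponential moment. Approximating $1/t$, we find a real polynomial $p$ for which $h=(1-tp(t))^2$ satisfies $\E[(1+t)h(t)]\le\gamma'$. Let $q=(1-h)/t$ and $k=\deg h$. Then $|\alpha-1|$ and $|\beta-2|$ are at most $\gamma'$, and \eqref{eq:gap} gives the lower bound.

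For the upper bound, note that $M_h=\E[h(t)(t/2-1)]I$. So (R1) and (R2) give $\|\A[h(t)]\|=O(\gamma')$. By \eqref{eq:sandwich}--\eqref{eq:bessel},
\[
I-L_j\preceq\big(\tfrac12+O(\gamma')\big)I+\tfrac12\sum_{Q\in\Q}\sum_{P\ne I}3^{-|QP_j|}\,QP_j\psi P_jQ .
\]
The strings $Q$ of the largest weight in $\Q$ contribute $o(1)$, by \eqref{eq:bessel}. Now average the remaining terms over $j$. Each string $Q'=QP_j$ occurs for at most $|Q'|$ values of $j$, so its coefficient is at most $|Q'|3^{-|Q'|}/(2n)\le1/(6n)$. All these strings appear in \eqref{eq:bessel} for $j=1$. Their total contribution is therefore $O(1/n)$. Taking $\gamma'$ small enough proves (b).
\end{proof}

\section{Haar random states and designs}\label{app:haar}

\subsection{Preliminaries}

Let $g\in\C^d$ be a standard complex Gaussian vector, and let ${:}\cdots{:}$ denote the Wick product. We use Wick's theorem in the following form \cite[Chapter 3]{Jan}. The expectation of a product of Wick products is a sum over the pairings of entries $g_i$ with entries $\bar g_j$ that have no pair inside a single Wick product, and each pair contributes $\delta_{ij}$.

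For a unit vector $x$, the Wick product ${:}|\langle x|g\rangle|^{2k}{:}$ equals $\pi_k(|\langle x|g\rangle|^2)$. Here $\pi_k$ is the monic orthogonal polynomial of degree $k$ for the density $e^{-t}$. In particular $\pi_1(t)=t-1$, and for suitable constants $c_{kj}$,
\begin{equation}\label{eq:laguerre}
t^k=k!+k\cdot k!\,(t-1)+\sum_{j=2}^kc_{kj}\pi_j(t).
\end{equation}

Consider a random Hermitian $d\times d$ matrix of the form
\[
B_{ab}=\sum_{i,j\in[d]^k}\mathcal T_{a,b,i,j}\;{:}g_{i_1}\cdots g_{i_k}\bar g_{j_1}\cdots\bar g_{j_k}{:}\,.
\]
A \emph{flattening} of $\mathcal T$ is a matrix whose row index consists of $a$ and some of the $2k$ Gaussian indices, and whose column index consists of $b$ and the others.

\begin{lemma}[Trace moments]\label{lem:moment}
If every flattening has operator norm at most $s$, then $\E\Tr B^p\le d\,(kp)!\,s^p$ for all even $p$.
\end{lemma}

\begin{proof}
Wick's theorem writes $\E B^p$ as a sum over at most $(kp)!$ pairings. Fix one. Flatten each of the $p$ factors by placing the indices paired with earlier factors in the rows and those paired with later factors in the columns. Tensor this matrix with an identity for each pair that joins an earlier factor to a later one. The term of the pairing is the product of these $p$ matrices. It is a $d\times d$ matrix of norm at most $s^p$, so its trace has modulus at most $ds^p$.
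\end{proof}

\subsection{Bounding the remainder terms}

Define
\[
B_1(g)=\frac1d\sum_{Q\notin\Q}3^{-|Q|}Q(gg^\dagger-I)Q,\qquad B_k(g)=\A\big[\pi_k(|\langle x|g\rangle|^2)\big]\quad(k\ge2).
\]
By \eqref{eq:pauli},
\begin{equation}\label{eq:first}
\A\big[|\langle x|g\rangle|^2-1\big]=K(gg^\dagger/d)-K(I)/d+B_1(g).
\end{equation}

\begin{lemma}\label{lem:flat}
The flattenings for $B_1$ have norm at most $s_1=2^{-0.11n}$. For $k\ge2$, those for $B_k$ have norm at most $s_k=(2/3)^{n/2}$.
\end{lemma}

\begin{proof}
For $B_1$, the tensor is $d^{-1}\sum_{Q\notin\Q}3^{-|Q|}Q_{ai}Q_{jb}$. It has four flattenings.
\begin{itemize}
\item With rows $(a,i)$, the matrix is diagonal in the orthonormal basis of vectorized Pauli operators $Q/\sqrt d$. Its norm is at most $3^{-0.07n}\le2^{-0.11n}$.
\item With rows $a$, the matrix times its adjoint is $d^{-1}\sum_{Q\notin\Q}9^{-|Q|}I\preceq(2/3)^nI$. The case of rows $(a,i,j)$ is symmetric.
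\item With rows $(a,j)$, the matrix is $d^{-1}\sum_{Q\notin\Q}3^{-|Q|}Q\otimes Q$. The sum over all $Q$ is the $n$th tensor power of $\frac23(I+\mathrm{SWAP})$, which has norm $(4/3)^n$. So the flattening has norm at most $(2/3)^n+|\Q|/d\le2^{1-0.52n}$.
\end{itemize}

For $k\ge2$, a flattening has the form $d\,\E_x\ket{x^{(m)}}\bra{x^{(m')}}$. Here $x^{(m)}$ is a tensor product of $m$ factors, each $x$ or $\bar x$. The numbers $m,m'$ are at least $1$, and $m+m'=2k+2\ge6$. By Cauchy--Schwarz, the norm is at most $d(w_mw_{m'})^{n/2}$, where $w_m^n$ is any bound on $\|\E_x\proj{x^{(m)}}\|$.

We can take $w_1=1/2$. For $m\ge2$, the operator has the same norm as the Gram matrix $6^{-n}\langle x^{(m)}|y^{(m)}\rangle$. The absolute row sums of this matrix allow $w_m=(1+4\cdot2^{-m/2})/6$. Thus $w_m\le1/2$ for all $m$, $w_m\le1/3$ for $m\ge4$, and $w_3^2=(3+2\sqrt2)/36<1/6$. In every case $w_mw_{m'}\le1/6$, and $d\,6^{-n/2}=(2/3)^{n/2}$.
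\end{proof}

\subsection{Regularity of typical targets}

\begin{theorem}\label{thm:regular}
Fix $k\ge2$, let $r\le2^{n/1000}$, and let $\eta=C_k2^{-n/200}$. For Haar random $U$, except with probability $\exp(-2^{\Omega_k(n)})$, the state $\sigma$ is $\eta$-regular and all the matrices $V_j$ of the state $U\ket{0^n}$ are $(k,\eta)$-regular. For $k=2$ and $U$ drawn from a $10$-design, the same holds except with probability $2^{-\Omega(n)}$.
\end{theorem}

\begin{proof}
We treat $V$ and $V_j$ together and write $V$ for both. For $V_j$, read $n-1$ for $n$ and $2$ for $r$. Under the Haar measure, for each fixed unit vector $u\in\C^r$, the vector $v=Vu$ is distributed as $\sqrt\nu$ times the first $d$ coordinates of a uniform unit vector in $\C^{\nu d}$. Here $\nu=1$ in the first case and $\nu=2$ in the second. In both, $\|v\|^2\le2$.

\emph{Step 1: One vector.} Let $R$ be the mean of $\nu d$ independent standard exponential variables, independent of $v$. Then $g=\sqrt{Rd}\,v$ is standard Gaussian. Moreover $\E R=1$ and $\E R^j=1+O_j(1/d)$. Define
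\[
\bar B_j(v)=\E_RB_j(\sqrt{Rd}\,v),\qquad \mathcal G(v)^2=\sum_{Q,Q'\in\Q}\big|\bra vQQ'\ket v-\delta_{QQ'}\big|^2 .
\]
Both are sums of balanced monomials in $v$, of degree at most $j$ and $2$ respectively. We have $d^{1/10}s_1=2^{-n/100}$, and $d^{1/4}s_j=(8/9)^{n/4}\le2^{-n/100}$ for $j\ge2$. Jensen's inequality and Lemmas~\ref{lem:moment} and~\ref{lem:flat} give
\begin{equation}\label{eq:Bmom}
\big(\E\Tr\bar B_j(v)^p\big)^{1/p}\le(jp)^j\,2^{-n/100}
\end{equation}
for even $p\ge10$ if $j=1$, and for even $p\ge4$ if $j\ge2$.

For a Pauli string $P$, the variable $g^\dagger Pg-\Tr P$ is a signed sum of $d$ independent centered exponentials. By Bernstein's inequality \cite{Ver}, its $L^p$ norm is at most $Cp\sqrt d$. Averaging over $R$ gives
\begin{equation}\label{eq:Pmom}
\big\|\bra vP\ket v-\Tr(P)/d\big\|_{L^p}\le Cp/\sqrt d .
\end{equation}
Hence, for $p\ge2$,
\begin{equation}\label{eq:Gmom}
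\|\mathcal G(v)\|_{L^p}\le Cp\,|\Q|/\sqrt d\le Cp\,2^{-n/100}.
\end{equation}

Call $v$ \emph{good} if $\mathcal G(v)$ and $\|\bar B_1(v)\|,\dots,\|\bar B_k(v)\|$ are all at most $2^{-n/200}$. Apply Markov's inequality with an even $p$ close to $c_k2^{n/(200k)}$. It shows that $v$ is good except with probability $\exp(-2^{\Omega_k(n)})$.

For a design and $k=2$, we use only $\Tr\bar B_1(v)^{10}$, $\Tr\bar B_2(v)^4$ and $\mathcal G(v)^2$. These are sums of balanced monomials of degree at most $10$ in the entries of $U$, with coefficients of total modulus $2^{O(n)}$. For $C_0$ large enough, their design means are within $2^{-n}$ of their Haar means. By \eqref{eq:Bmom}, \eqref{eq:Gmom} and Markov's inequality, $v$ is good except with probability $O(2^{-n/100})$.

\emph{Step 2: Powers of one amplitude.} Let $v=Vu$ be good, and let $f(z)=|\langle u,z\rangle|^{2j}$ with $1\le j\le k$. Then $f(z_x)=(d|\langle x|v\rangle|^2)^j$, $\E f(\zeta)=j!$ and $M_f=j\cdot j!\,uu^\dagger$. Substitute $g=\sqrt{Rd}\,v$ into the identities \eqref{eq:laguerre} and \eqref{eq:first}, and average over $R$:
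\[
\E[R^j]\,\A[f(z_x)]=j!\,I+j\cdot j!\big(K(vv^\dagger)-K(I)/d+\bar B_1(v)\big)+\sum_{i=2}^jc_{ji}\bar B_i(v).
\]
Both $K(I)$ and $K(vv^\dagger)$ have norm at most $2|\Q|$. So dropping $K(I)/d$ and replacing $\E[R^j]$ by $1$ costs $O_k(|\Q|/d)$. Thus $f$ satisfies the inequality in (R2) with error $C_k2^{-n/200}$.

\emph{Step 3: Polarization.} Let $r_0=\min(r,2k)$. The operators $(uu^\dagger)^{\otimes j}$ span all operators on the symmetric subspace. So there is a finite set of unit vectors in $\C^{r_0}$ such that, for each $j\le k$, the functions $|\langle u,z\rangle|^{2j}$ span the balanced monomials of degree $j$. Place a copy of this set on every $r_0$-subset of the $r$ coordinates. This gives at most $C_kr^{2k}$ vectors $u$. Suppose that $Vu$ is good for all of them.

A balanced monomial of degree at most $k$ involves at most $r_0$ coordinates. If it is not constant, it is a combination of the functions from Step 2 with coefficients of total modulus at most $C_k$. The expression inside the norm in (R2) is linear in $f$ and vanishes for constants, so (R2) follows.

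Likewise, each $\ket b\bra a$ is such a combination of the $uu^\dagger$. The bound on $\mathcal G$ then shows that the matrix $(\bra{v_a}QQ'\ket{v_b}-\delta_{ab}\delta_{QQ'})_{Q,Q'}$ has Frobenius norm at most $\eta$. These are the $r^2$ blocks of $W^\dagger W-I$, so (R1) follows.

A union bound over the vectors $u$ and over the $n+1$ matrices preserves the stated probabilities. For designs, the total is $O((r^4+n)2^{-n/100})=2^{-\Omega(n)}$.

\emph{Step 4: Condition (R3).} Let $v_1,\dots,v_d$ be the columns of $U$. The sum in (R3) equals
\[
\sum_{b\le d}\lambda_b\sum_{a\le r}\sum_{Q\in\Q\setminus\{I\}}|\bra{v_a}Q\ket{v_b}|^2 .
\]
By polarization and \eqref{eq:Pmom}, its $L^p$ norm is at most $Cp^2r|\Q|/d\le Cp^22^{-n/2}$. For the Haar measure, apply Markov's inequality with $p=2^{n/8}$. For a design, apply it with $p=1$ and compare means as in Step 1.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:pure}]
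Theorem~\ref{thm:regular} and Proposition~\ref{prop:mixed} give Theorem~\ref{thm:main}. Theorem~\ref{thm:regular} and Proposition~\ref{prop:pure} give the operator inequalities of Theorem~\ref{thm:pure}.

In (a), the rejection probabilities under the two hypotheses are at most $\eps/10$ and at least $\eps/5$. In (b) they are at most $(\frac12+\gamma)\kappa\eps$ and at least $(\frac13-\gamma)\eps$. For $\kappa<2/3$ and small $\gamma$, these again differ by a constant factor. The multiplicative Chernoff bound gives the stated number of copies.
\end{proof}

\section{Lower bound for adaptive measurements}\label{app:lower}

Once its internal randomness and the earlier outcomes are fixed, an adaptive procedure measures a copy according to a \emph{decision tree}. Each node names an unmeasured qubit and a basis for it, and has one child per outcome. We may assume that each qubit is measured exactly once. The $d$ leaves then form an orthonormal basis of product states. The \emph{height} of a node is the number of qubits not yet measured. We define $z_x$ for leaves $x$ by \eqref{eq:Y}.

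\subsection{A bound for all decision trees}

\begin{lemma}\label{lem:tree}
Let $r\le2^{n/1000}$ and $\Gamma_k=\log_2^2(2d/k)$. Except with probability $\exp(-2^{\Omega(n)})$ over Haar random $V$, the following holds for every decision tree, every Hermitian $r\times r$ matrix $H$ and every $k\le d$. The $k$th largest value of $|z_x^\dagger Hz_x-\Tr H|$ over the leaves is at most
\[
C\|H\|_F\big(\Gamma_k+\sqrt d/k\big).
\]
In particular,
\begin{equation}\label{eq:second}
\frac1d\sum_x(z_x^\dagger Hz_x-\Tr H)^2\le C\|H\|_F^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal D_k$ be the set of operators $\sum_x\pm\proj x$, where the sum runs over $k$ leaves of some tree. We first construct, for $0<\xi\le1$, a $\xi$-net of $\mathcal D_k$ in operator norm.

The paths to $k$ leaves contain at most $\min(k,d2^{-h})$ nodes of height $h$. At each such node, record the qubit ($h$ choices) and the children that are used ($3$ choices). Also record the basis, as a $2\times2$ unitary rounded to accuracy $\xi2^{-h-1}$ (at most $(C2^h/\xi)^4$ choices). Finally record the $k$ signs. The logarithm of the number of records is at most
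\[
k+C\sum_{h=1}^n\min(k,d2^{-h})\big(h+\log(e/\xi)\big)\le Ck\Gamma_k\log(e/\xi).
\]
The leaves below distinct nodes of height $h$ span orthogonal subspaces, and changing the basis at a node acts within its subspace. Rounding all nodes of height $h$ therefore applies one unitary, within $\xi2^{-h-1}$ of the identity, to all leaves. This moves the operator by at most $\xi2^{-h}$. Summing over $h$ shows that the records form a $\xi$-net.

Let $G$ be a $d\times r$ standard complex Gaussian matrix. Fix $H$ with $\|H\|_F=1$, and put
\[
\mathcal Z(D)=\Tr(DGHG^\dagger)-\Tr D\,\Tr H .
\]
For Hermitian $D$, this is a sum of independent centered exponentials, weighted by the products of eigenvalues of $D$ and $H$. If $D$ has rank at most $2k$ and $u\ge k$, Bernstein's inequality gives $|\mathcal Z(D)|\le C\|D\|u$ except with probability $2e^{-u}$.

For $D\in\mathcal D_k$ and $i\ge0$, let $D_i$ be its approximation in the $2^{-i}$-net, and let $D_{-1}=0$. The increment $D_i-D_{i-1}$ has rank at most $2k$ and norm at most $3\cdot2^{-i}$. It takes at most $\exp(C(i+1)k\Gamma_k)$ values. Apply the tail bound to all of them with $u=C'(i+1)(k\Gamma_k+\sqrt d)$, and sum over $i$. Except with probability $4e^{-\sqrt d}$,
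\[
\sup_{D\in\mathcal D_k}|\mathcal Z(D)|\le C(k\Gamma_k+\sqrt d).
\]
Take a union bound over $k$ and over a $1/2$-net of the matrices $H$, of size at most $5^{r^2}$. By linearity, the bound extends to all $H$ at the cost of a factor $2$. Now choose $D$ to select the $k$ largest deviations with their signs. This proves the first claim with $G^\dagger\ket x$ in place of $z_x$.

Finally, $V=G(G^\dagger G)^{-1/2}$ is Haar random, and $z_x=MG^\dagger\ket x$ with $M=(G^\dagger G/d)^{-1/2}$. Bernstein's inequality for the entries of $G^\dagger G$ gives $\|M^2-I\|_F\le1$ except with probability $\exp(-2^{\Omega(n)})$. Then $\|MHM\|_F\le2\|H\|_F$ and $|\Tr(MHM)-\Tr H|\le\|H\|_F$. Applying the Gaussian bound to $MHM$ proves the first claim. Equation~\eqref{eq:second} follows because $\sum_k(\Gamma_k^2+d/k^2)=O(d)$.
\end{proof}

\subsection{The information in one copy}

Take the parameters of Theorem~\ref{thm:lower}, and fix $V$ satisfying Lemma~\ref{lem:tree}. Let $m=r/2$ and $a=4\eps\le1/2$. Split $V=(V',V'')$ and $z_x=(z'_x,z''_x)$ into halves. For a traceless Hermitian $m\times m$ matrix $H$ with $\|H\|\le1$, define the state
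\[
\rho_H=\frac{1-a}mV'V'^\dagger+\frac amV''(I+H)V''^\dagger .
\]
The choice $H=0$ gives $\sigma$. For a given tree, let $p_H(x)=\bra x\rho_H\ket x$.

\begin{lemma}\label{lem:kl}
For every tree and every such $H$, we have $\mathrm{KL}(p_H\|p_0)\le J\|H\|_F^2$, where $J=C(a/m)^2$.
\end{lemma}

\begin{proof}
Call a leaf \emph{light} if $\|z'_x\|^2<m/2$. Apply Lemma~\ref{lem:tree} to the projector onto the first $m$ coordinates, with $k=\lceil d(a/m)^2\rceil$. Then $\sqrt d/k\le1$ and $\Gamma_k\le\log_2^2(2m^2/a^2)$. The hypothesis $r\ge C\log^4(1/\eps)$, with its constant large enough, makes the bound of that lemma smaller than $m/2$. So there are at most $k-1\le d(a/m)^2$ light leaves.

Put $y_x=z_x''^\dagger Hz''_x$. We have
\[
p_0(x)=\frac{(1-a)\|z'_x\|^2+a\|z''_x\|^2}{md},\qquad p_H(x)-p_0(x)=\frac{a\,y_x}{md}.
\]
We bound the KL divergence by $\sum_x(p_H(x)-p_0(x))^2/p_0(x)$. A leaf that is not light has $p_0(x)\ge1/(4d)$. By \eqref{eq:second}, these leaves contribute at most $C(a/m)^2\|H\|_F^2$.

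Every leaf satisfies $|p_H(x)-p_0(x)|\le\|H\|_F\,p_0(x)$. By Cauchy--Schwarz and \eqref{eq:second}, the light leaves contribute at most
\[
\|H\|_F\cdot\frac a{md}\sum_{x\text{ light}}|y_x|\le\|H\|_F\cdot\frac am\cdot\frac am\cdot C\|H\|_F .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $H$ be a Haar random conjugate of a diagonal matrix with $m/2$ entries $+1$ and $m/2$ entries $-1$. Then $\|H\|_F^2=m$, and
\[
F(\rho_H,\sigma)\le\sqrt{F(\rho_H,\sigma)}=1-a+a/\sqrt2<1-\eps .
\]
A centered function on the $m\times m$ unitary group that is $K_0$-Lipschitz in Frobenius norm satisfies $\E e^f\le e^{CK_0^2/m}$ \cite{MM}. Hence, for an absolute constant $C_1$ and all Hermitian $M$,
\begin{equation}\label{eq:subg}
\E\exp(\Tr HM)\le\exp(C_1\|M\|_F^2/m).
\end{equation}

Fix the internal randomness of a procedure that uses $T$ copies. Let $x_1,\dots,x_T$ be its outcomes, let $P_H$ be their law on $\rho_H$, and let $P=\E_HP_H$. Let $\bar H_t=\E[H\mid x_1,\dots,x_{t-1}]$. This matrix is traceless and has norm at most $1$. Since $p_H$ is affine in $H$, the conditional law of $x_t$ under $P$ is $p_{\bar H_t}$, for the tree determined by the past. The chain rule and Lemma~\ref{lem:kl} give
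\begin{equation}\label{eq:chain}
\mathrm{KL}(P\|P_0)\le J\sum_{t=1}^T\E\|\bar H_t\|_F^2 .
\end{equation}
They also bound the mutual information:
\[
\mathrm I(H;x_1,\dots,x_{t-1})\le\E_H\mathrm{KL}(P_H\|P_0)\le TJm .
\]

Let $\mathcal K_t$ be the KL divergence of the posterior law of $H$, given $x_1,\dots,x_{t-1}$, from its prior. The mean of $\mathcal K_t$ is the mutual information above. By the Donsker--Varadhan inequality and \eqref{eq:subg},
\[
\Tr(\bar H_tM)\le\mathcal K_t+C_1\|M\|_F^2/m .
\]
Taking $M=m\bar H_t/(2C_1)$ gives $\|\bar H_t\|_F^2\le4C_1\mathcal K_t/m$. Therefore $\E\|\bar H_t\|_F^2\le4C_1TJ$, and \eqref{eq:chain} becomes
\[
\mathrm{KL}(P\|P_0)\le4C_1(TJ)^2 .
\]
If the procedure succeeds with probability $2/3$, then for some value of its internal randomness the total variation distance between $P$ and $P_0$ is at least $1/3$. Pinsker's inequality now gives $T\ge c/J=\Omega(r^2/\eps^2)$. \qed

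\end{document}
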